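# From Nested Gadgets to Cliques: A Short Proof of the $k,l$-WL Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k,l$-WL algorithm labels $l$ nodes of a graph in all possible ways and runs the $k$-dimensional Weisfeiler–Lehman (WL) test on each labeled copy. Zhou, Wang and Zhang proved that these algorithms form a strict hierarchy, in which one more dimension is worth strictly more than one more label. We give a short proof from the definitions. A single family of parity graphs yields every separation. The lower bound is an identity between tuple colors, proved by one induction, and the upper bound is the handshake lemma. The argument needs no game, logic, homomorphism count or earlier separation theorem. It settles the comparison between any two members of the hierarchy.

## 1. Introduction

Labeling nodes and raising the dimension are two standard ways to make a graph neural network more expressive. Zhou et al. (2023) combine them in $k,l$-WL. Their main theorem states that for all $k\ge2$ and $l\ge0$,

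$$k,l\text{-WL}\ \prec\ k,l+1\text{-WL}\ \prec\ k+1,l\text{-WL},$$

where $\prec$ means strictly less expressive.

The difficulty lies in strictness. The original proof imports the pebble game and the separator theorem of Cai, Fürer and Immerman (CFI), together with separations due to Morris et al. (2020) and Qian et al. (2022). It then builds two further gadgets, nests CFI graphs inside one of them, and composes winning strategies across the two levels.

We replace all of this by an observation about cliques. The $k,l$-WL algorithm cannot distinguish the two parity graphs over a base graph if a $(k+1)$-clique of the base survives the deletion of any $l$ vertices. A long strip of overlapping cliques has this kind of robustness, yet a tuple as wide as the strip can read it from end to end.

The paper is organized as follows.

1. Section 4 constructs the graphs and states one lower bound and one upper bound.
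2. Section 5 states the resulting order on all pairs $(k,l)$, which contains the theorem of Zhou et al.
3. Appendix A gives the complete proof. Appendix B shows that node features, which the original examples also use, can be removed.

## 2. Related Work

**Labels and the Weisfeiler–Lehman test.** In our numbering, Rattan and Seppelt (2023) place $2,1$-WL strictly between $2$-WL and $3$-WL. Qian et al. (2022) establish the hierarchy in $l$ for message passing, and Zhang et al. (2024) recover it from a characterization by homomorphism counts.

The closest later work is by Raßmann et al. (2025). They classify counting logics in which some variables cannot be requantified. Such variables resemble labels, but need not be chosen at the start. They show that no number of them replaces one reusable variable, using a bijective pebble game, a cops-and-robber game, and an adaptation of the construction of Fürer (2001). The shape of the order in Theorem 5.1 is therefore known from these works, and our contribution is its proof.

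**Parity constructions.** Parity gadgets, and the idea of moving a defect away from the nodes under inspection, are due to Cai et al. (1992). We use Fürer's variant, with the notation and edge flips of Roberson (2022, Definition 3.1 and Lemma 3.2). Keeping both parities and marking them by features comes from the $\omega$ gadget of Zhou et al. The witness made of empty sets appears in Morris et al. (2020), and long thin base graphs go back to Fürer. We add a base graph that handles all parameters at once, and a color identity (Lemma A.3) that takes the place of the games.

## 3. Preliminary

A graph $G=(V,E,X)$ is finite, nonempty, simple and undirected, and node $w$ has feature $X_w$. We write $u\|v$ for the concatenation of two tuples, and $\psi_i(u,w)$ for $u$ with its $i$-th entry replaced by $w$. The *type* of a tuple records the features of its entries and which pairs of entries are equal or adjacent. A tuple *avoids* a set if none of its entries lies in it.

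For $k\ge2$, the $k$-WL color $c_k^0(u,G)$ of $u\in V^k$ is its type, and

$$c_k^{t+1}(u,G)=\Big(c_k^t(u,G),\ \big(\{\!\{c_k^t(\psi_i(u,w),G)\mid w\in V\}\!\}\big)_{i=1}^{k}\Big).$$

Isomorphisms preserve colors, and each round refines the previous one. When finitely many graphs are compared, the partition of all their tuples by color eventually stops changing. We omit $t$ to denote these *stable* colors.

For $v\in V^l$, the labeled graph $G^v$ gives node $w$ the feature $(X_w,\{j\mid v_j=w\})$. The outputs of $k$-WL and $k,l$-WL are

$$c_k(G)=\{\!\{c_k(u,G)\mid u\in V^k\}\!\},\qquad c_{k,l}(G)=\{\!\{c_k(G^v)\mid v\in V^l\}\!\}.$$

For $k=1$, the output $c_1(G)$ is that of ordinary color refinement. These are the definitions of Zhou et al., with the injective hash functions left out.

## 4. Parity Graphs: One Family for All Separations

### 4.1 Parity features: hardness by cliques

Let $B$ be a connected *base graph* with at least two vertices. For each vertex $p$ of $B$, form the *layer*

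$$V_p=\{(p,S)\mid S\text{ is a set of edges of }B\text{ incident to }p\}.$$

The node set $V$ of the graph $G$ is the union of the layers.

- Nodes $(p,S)$ and $(q,T)$ are adjacent when $pq$ is an edge of $B$ that lies in both or neither of $S$ and $T$.
- Node $(p,S)$ has feature $(p,\ |S|\bmod 2)$.

Let $G_p$ be $G$ with the parity bit inverted in the features on $V_p$. Fix a vertex $r$ and put $H=G_r$. We call $G,H$ the *parity pair* of $B$.

For an edge $pq$, let $\sigma_{pq}$ toggle the membership of $pq$ in the set of every node of $V_p\cup V_q$, and fix all other nodes. This map preserves adjacency, since only adjacencies between $V_p$ and $V_q$ depend on $pq$, and there both sets change. It preserves layers and changes the parity of $|S|$ exactly on $V_p\cup V_q$. Hence

$$\sigma_{pq}\text{ is an isomorphism from }G_q\text{ to }G_p.\tag{1}$$

Composing these maps along a path gives a layer-preserving isomorphism from any $G_p$ to $H$.

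**Proposition 4.1.** *Let $k\ge2$ and $l\ge0$. If $B$ contains a $(k+1)$-clique after the deletion of any set of at most $l$ vertices, then $k,l$-WL does not distinguish the parity pair of $B$.*

### 4.2 Hubs and a strip: detection by sliding

For $n\ge k\ge2$ and $l\ge0$, the connected base graph $B(k,l,n)$ consists of:

- a *strip* of vertices $1,\dots,n$, where $p$ and $q$ are adjacent when $0<|p-q|<k$;
- $l$ further vertices, the *hubs*, each adjacent to every other vertex.

A *window* is a set of $k$ consecutive strip vertices. A window together with the hubs is a clique, and every vertex and edge lies in one of these cliques.

**Proposition 4.2.** *$k,l$-WL distinguishes the parity pair of $B(k,l,n)$.*

## 5. The Expressivity Hierarchy of $k,l$-WL

For two algorithms, write $A\preceq A'$ if $A'$ distinguishes every pair of graphs that $A$ does. Write $A\cong A'$ if the converse also holds, and $A\prec A'$ if it fails.

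### 5.1 Connection with color refinement

It is standard that $1$-WL and $2$-WL, as defined above, distinguish the same pairs of graphs with node features (Grohe, 2021, Section V). Applied to labeled graphs, this gives $1,l$-WL $\cong 2,l$-WL. This is the only outside result we use, and it is needed only for the case $k=1$ of Corollary 5.2.

### 5.2 The complete order

**Theorem 5.1.** *For all $k,k'\ge2$ and $l,l'\ge0$,*

$$k,l\text{-WL}\preceq k',l'\text{-WL}\quad\Longleftrightarrow\quad k\le k'\ \text{ and }\ k+l\le k'+l'.$$

Substituting parameters gives Theorems 5.5–5.7, Corollary 5.8 and Theorem 5.9 of Zhou et al., in that order.

**Corollary 5.2.**

1. *$k,l$-WL $\prec k+1,l$-WL for $k\ge2$, $l\ge0$.*
2. *$k,l$-WL $\prec k,l+1$-WL for $k\ge1$, $l\ge0$.*
3. *$k,l+1$-WL $\prec k+1,l$-WL for $k\ge2$, $l\ge0$.*
4. *$k,l$-WL $\prec (k+l)$-WL for $k\ge2$, $l\ge1$.*
5. *$2,l$-WL $\not\preceq (l+1)$-WL for $l\ge1$.*

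## 6. Conclusions

Every separation in the $k,l$-WL hierarchy can be read off a strip of $k$-cliques with $l$ hubs. A label can remove one hub from the argument, but no fixed number of labels meets every window of a long strip. The two parts of this base graph account for the two inequalities in Theorem 5.1.

## A. Proof

Throughout, $k\ge2$. In A.1 and A.2, the graphs $G$ and $H$ are arbitrary.

### A.1 Stable colors

**Lemma A.1.** *Suppose that $c_k(u,G^v)=c_k(u',H^{v'})$, where $v,v'$ are $l$-tuples.*

*(a) For each position $i$ there is a bijection $\pi:V(G)\to V(H)$ with $c_k(\psi_i(u,w),G^v)=c_k(\psi_i(u',\pi(w)),H^{v'})$ for all $w$.*

*(b) $c_k(G^v)=c_k(H^{v'})$.*

*(c) The tuples $u\|v$ in $G$ and $u'\|v'$ in $H$ have the same type.*

*Proof.* (a) By stability the colors also agree in the next round, so their $i$-th multisets agree.

(b) Applying (a) at positions $1,\dots,k$ in turn gives a color-preserving bijection $V(G)^k\to V(H)^k$.

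(c) Since $k\ge2$, any two entries of $u\|v$ can be brought into one $k$-tuple by at most two replacements in $u$. Match these replacements in $u'$ using (a). The partner of $v_j$ carries label $j$, so it is $v'_j$. The resulting tuples have equal colors, hence equal types. ∎

### A.2 $\preceq$ results

**Lemma A.2.** *$k,l$-WL $\preceq k,l+1$-WL $\preceq k+1,l$-WL.*

*Proof.* For $u\in V^k$, $v\in V^l$ and $w\in V$, each of the following colors determines the next, through a function independent of $G,u,v,w$:

$$c_{k+1}^t(u\|w,G^v)\ \longrightarrow\ c_k^t(u,G^{v\|w})\ \longrightarrow\ c_k^t(u,G^v).$$

For $t=0$, the type of $u\|w$ shows which entries of $u$ receive label $l+1$, and the second arrow erases that label. For the inductive step, apply the functions of round $t$ to the old color and to the multisets at positions $1,\dots,k$, in which $w$ stays fixed.

By the second arrow, $c_{k,l+1}(G)$ determines the union of $|V|$ copies of $c_{k,l}(G)$. Its size determines $|V|$. This proves the first inclusion.

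Now suppose $c_{k+1,l}(G)=c_{k+1,l}(H)$. Take a bijection $v\mapsto v'$ with $c_{k+1}(G^v)=c_{k+1}(H^{v'})$. For each $v$, choose equally colored tuples $u\|x$ in $G^v$ and $u'\|x'$ in $H^{v'}$, and take $\pi_v$ from Lemma A.1(a) at the last position. The first arrow and Lemma A.1(b) give

$$c_k(G^{v\|w})=c_k(H^{v'\|\pi_v(w)})\quad\text{for all }w.$$

Since $v\|w\mapsto v'\|\pi_v(w)$ is a bijection, $c_{k,l+1}(G)=c_{k,l+1}(H)$. ∎

### A.3 $\not\preceq$ results

From now on, $G$, $G_p$ and $H=G_r$ are the graphs of Section 4.1.

**Lemma A.3.** *Let $Q$ be a $(k+1)$-clique of $B$, and let $v$ avoid the layers of $Q$. For all $t\ge0$, all $p\in Q$ and all $u\in V^k$ avoiding $V_p$,*

$$c_k^t(u,G^v)=c_k^t(u,G_p^v).$$

*Proof.* For $t=0$ this holds because the two graphs differ only on $V_p$. Assume it for $t$. We must show that the multisets at each position $i$ agree.

The set $Q\setminus\{p\}$ has $k$ vertices, so it contains some $q$ whose layer holds none of the $k-1$ entries $u_j$ with $j\ne i$.

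If $w\notin V_p$, then $\psi_i(u,w)$ avoids $V_p$, and induction gives

$$c_k^t(\psi_i(u,w),G^v)=c_k^t(\psi_i(u,w),G_p^v).$$

If $w\in V_p$, then $\psi_i(u,w)$ avoids $V_q$. Induction for $q$, followed by (1), gives

$$c_k^t(\psi_i(u,w),G^v)=c_k^t(\psi_i(u,w),G_q^v)=c_k^t(\psi_i(u,\sigma_{pq}(w)),G_p^v),$$

because $\sigma_{pq}$ fixes $v$ and every $u_j$ with $j\neq i$. As $\sigma_{pq}$ permutes $V_p$, the multisets agree. ∎

**Proof of Proposition 4.1.** Partition $V^l$ into the products $W=V_{p_1}\times\dots\times V_{p_l}$. Given $W$, choose a $(k+1)$-clique $Q$ containing none of $p_1,\dots,p_l$, and choose $p\in Q$. Lemmas A.3 and A.1(b) give $c_k(G^v)=c_k(G_p^v)$ for every $v\in W$. A layer-preserving isomorphism $G_p\to H$ permutes $W$, so

$$\{\!\{c_k(G^v)\mid v\in W\}\!\}=\{\!\{c_k(H^v)\mid v\in W\}\!\}.$$

Taking the union over all $W$ gives $c_{k,l}(G)=c_{k,l}(H)$. ∎

**Proof of Proposition 4.2.** In $G$, the nodes $z_p=(p,\emptyset)$ have features $(p,0)$ and form a copy of $B=B(k,l,n)$. Suppose $c_{k,l}(G)=c_{k,l}(H)$. We transfer this copy to $H$.

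Let $v$ list the nodes $z_h$ of the hubs $h$. There is a tuple $v'$ with $c_k(G^v)=c_k(H^{v'})$; call its corresponding entries $y_h$. Choose $(y_1,\dots,y_k)$ in $H^{v'}$ with the color of $(z_1,\dots,z_k)$ in $G^v$. For $p=k+1,\dots,n$ in turn, replace $z_{p-k}$ by $z_p$, and use Lemma A.1(a) to replace $y_{p-k}$ by a node $y_p$ that keeps the colors equal.

Every window occurs in this process. By Lemma A.1(c), each $y_p$ has feature $(p,0)$ in $H$, and $y_p,y_q$ are adjacent for every edge $pq$ of $B$.

Write $y_p=(p,S_p)$. By adjacency, every edge of $B$ lies in zero or two of the sets $S_p$, so $\sum_p|S_p|$ is even. By the features of $H=G_r$, the number $|S_p|$ is odd exactly when $p=r$. This is a contradiction. ∎

**Proof of Theorem 5.1.** Suppose $k\le k'$ and $k+l\le k'+l'$. By Lemma A.2, expressivity does not decrease when we add labels until there are $k'+l'-k$, and then trade $k'-k$ of them for dimensions. This leads from $(k,l)$ to $(k',l')$.

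Suppose instead that $k>k'$ or $k+l>k'+l'$, and take $B=B(k,l,k(l'+1))$. Its strip has $l'+1$ disjoint windows. Deleting at most $l'$ vertices leaves a whole window and at least $\max(0,l-l')$ hubs, hence a clique of size

$$\max(k,\ k+l-l')>k'.$$

By Proposition 4.1, $k',l'$-WL does not distinguish the parity pair of $B$. By Proposition 4.2, $k,l$-WL does. ∎

## B. Graphs without node features

Theorem 5.1 also holds when the input graphs have no features.

For each feature $(p,b)$, add a star and join its center to all nodes with that feature. These nodes form half of $V_p$ in $G$ and in every $G_q$. We can therefore choose the numbers of leaves, once for all these graphs, so that the centers have distinct degrees larger than all other degrees. Erase the features, put the two stars of $p$ into $V_p$, and let every $\sigma_{pq}$ fix all stars pointwise.

Now $G$ and $G_p$ differ only in edges inside $V_p$. The map $\sigma_{pq}$ is still a layer-preserving isomorphism $G_q\to G_p$ that moves only nodes of $V_p\cup V_q$. The proof of Proposition 4.1 used nothing else.

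For Proposition 4.2, it remains to check that $y_p$ is an old node whose erased feature is $(p,0)$. Given two tuples of equal stable color, Lemma A.1(a) at a position $j\ne i$ matches the neighbors of their $i$-th entries. These entries therefore have equal degrees. The same conclusion, applied to the $j$-th entries of the resulting tuples, shows that matched neighbors have equal degrees too.

The nodes $z_p$ and $y_p$ occupy the same position in two equally colored tuples, after one replacement if $p$ is a hub. Hence $y_p$, like $z_p$, has degree at least two and is adjacent to the center for $(p,0)$. It is thus an old node with that feature, and the parity argument applies unchanged. ∎
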